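# Inference after Count-Based Exploration: the Fictitious Play Viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UCB bandit algorithm is stable: its sample counts are asymptotically deterministic, so classical Wald intervals remain valid on its data. We determine whether optimism has the same effect in Reinforcement Learning, for value iteration with the bonus $\beta/\sqrt N$. The answer depends on the discount factor $\gamma$ used for planning. For every $\gamma<1$, there are fixed Markov Decision Processes (MDPs) on which the counts have a random limit and the Wald interval for the value of a policy has arbitrarily small coverage. For $\gamma=1$, the counts follow a deterministic sequence, uniformly over all episodic MDPs of a given size, with no condition on gaps, ties or transition probabilities. Both results come from reading the algorithm as Fictitious Play in a mean-field game. Without discounting, this game derives from a concave utility, and its monotonicity keeps any two runs close. Discounting breaks this structure and can turn exploration into a coordination game.

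## 1 Introduction

Data gathered by a learning agent are not independent, and confidence intervals that ignore this can be wrong. Lai and Wei [1] identified a sufficient condition for the classical intervals to survive, now called stability: the design must be asymptotically deterministic. Motivated by Reinforcement Learning (RL), Khamaru and Zhang [2] asked which sequential algorithms preserve classical inference. They proved that UCB does, even when the gaps shrink with the horizon. Later work on linear bandits and Thompson sampling suggests that optimism is a general cause of stability [3, 4, 5]. These results concern bandits. In an MDP, the index of an action contains the bonuses of all the states that follow it, and those states also receive visits from other actions.

Geist et al. [6] observed that maximizing a concave function of the occupancy measure is a mean-field game (MFG), whose reward is the gradient of that function. Concavity then becomes monotonicity of the game, and Frank-Wolfe becomes Fictitious Play (FP). A count-based bonus is such a gradient, with the agent's past episodes as the population. We use this correspondence to compare two runs of an exploration algorithm.

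Our contribution is a dichotomy for count-based optimistic planning. With any discount $\gamma<1$, stability fails on a fixed MDP, and Wald coverage can be arbitrarily close to zero (Thm. 3). This holds for every diverging bonus scale with $\beta^2=o(T)$, so more optimism does not repair it. Without discounting, the counts track a deterministic FP sequence in relative error (Thm. 2). This bound is non-asymptotic and uniform over MDPs, so it covers the near-ties and rare transitions that fixed-instance asymptotics miss. Finally, the static formula that describes UCB in bandits does not extend to MDPs (Sec. 5).

## 2 Background and Related Works

We consider episodic MDPs with a finite ordered state set $\mathcal S$ and an initial law $\rho_0$. The set of state-action pairs is $\mathcal X$, its size is $d$, and $s_x$ is the state of the pair $x$. Playing $x$ gives a random reward in $[0,1]$ with mean $r(x)$. It leads to a later state $s$ with probability $P(s|x)$, and the remaining mass ends the episode. An episode thus has at most $d$ steps. The usual finite-horizon model is the case where states are indexed by time, with $d=SAH$.

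Policies are deterministic. We write $\mu_\pi(x)$ for the probability that $\pi$ visits $x$, and $\mu^s_\pi(x)$ for this probability when starting from $s$. For $n\in\mathbb R^{\mathcal X}$, we set $n(s)=\sum_{x:s_x=s}n(x)$. The flow equation is
$$\mu_\pi(s)=\rho_0(s)+\sum_xP(s|x)\mu_\pi(x).\tag{1}$$
We write $PV(x)=\sum_sP(s|x)V(s)$, and scalar functions act on vectors coordinatewise. The symbol $\lesssim$ hides absolute constants. As usual, we attach to each pair an independent i.i.d. stack of observations, read in order.

### 2.1 Count-Based Exploration

**Algorithm.** Fix a bonus scale $\beta>0$ and a planning discount $\gamma\in(0,1]$. Before episode $t=0,\dots,T-1$, let $N_t(x)$ be the number of visits to $x$, and $N_t^+=\max(N_t,1)$. Let $\hat r$ and $\hat P$ be the empirical means, set to zero for unvisited pairs. The agent solves
$$\hat Q(x)=\hat r(x)+\frac{\beta}{\sqrt{N_t^+(x)}}+\gamma\hat P\hat V(x),\qquad \hat V(s)=\max_{x:s_x=s}\hat Q(x),\tag{2}$$
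and follows a greedy policy $\pi_t$, with arbitrary tie-breaking. For $\gamma<1$, this is the planning rule of MBIE-EB [7]. For $\gamma=1$, it is UCBVI with Hoeffding bonuses [8], without truncation of the values. With one state and $\beta^2=2\ln T$, it is essentially the UCB rule of [2].

**Stability.** A pair $x$ is stable if $N_T(x)/n_T(x)\to1$ in probability for some deterministic $n_T(x)\to\infty$.

### 2.2 Mean-Field Games

**Concave utility.** For a decreasing function $g$, the utility
$$F(n)=\langle r,n\rangle+\beta\sum_x\int_0^{n(x)}g$$
is concave. Following [6], we associate with it the MFG with reward $\nabla F(n)=r+\beta g(n)$. We leave the population $n$ unnormalized.

**Monotonicity.** Concavity of $F$ is the Lasry-Lions condition [9], namely $\langle n-n',g(n')-g(n)\rangle\ge0$.

**Fictitious Play.** FP adds to the population the occupancy measure of a best response. Our deterministic reference is
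$$n_0=0,\qquad n_{t+1}=n_t+\mu_{\bar\pi_t},\tag{3}$$
where $\bar\pi_t$ is optimal from every state, without discounting, for the reward $r+\beta/\sqrt{\max(n_t,1)}$. Ties are broken by any fixed rule.

### 2.3 Related Works

**Adaptive inference.** Deterministic limits for UCB were obtained for two arms in [10] and for several arms in [2]. Non-asymptotic versions and precise regret formulas followed in [11]. These are the closest works to Thm. 2. LinUCB was treated on the unit ball [3] and in a small-gap regime [4]. Some optimistic bandit algorithms are unstable, namely variance-aware or minimax-tuned ones [12, 13], whereas Thm. 3 uses the bonus that is stable in bandits. The non-normal limit that we obtain is of the kind found for batched bandits in [14]. For RL data, valid inference can also be sought by reweighting the estimator [15].

**Games and discounting.** Exploration was linked to Frank-Wolfe and FP in [16, 17]. Geist et al. [6] point out that combining a discounted player with a stationary population leaves the concave utility framework. A similar mismatch prevents the usual policy gradient from being a gradient [18]. Thm. 3 shows a statistical consequence of it. Differentiating a monotonicity pairing along two trajectories is a known way to prove uniqueness for rate-independent systems [19], and our summation by parts resembles estimates for reflected processes [20]. The additional difficulty here is to control counts of very different magnitudes at once.

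## 3 Fictitious Play Is Stable

This section is deterministic. We divide the rewards by $\beta$, so that $\beta=1$, and we allow any real $r$. Fix $\varepsilon\in(0,\frac12]$, $\lambda\ge1$ and $\Lambda_0\ge\max(\lambda,\varepsilon^{-2})$. Let $g(u)=c/\sqrt{u+\lambda}$ with $c\in[\frac12,1]$.

For a sequence of policies, write $\mu_t=\mu_{\pi_t}$ and $n_t=\sum_{\tau<t}\mu_\tau$. Let $V_t$ be the optimal undiscounted value for the reward $r+g(n_t)$. We call the sequence an **$\varepsilon$-play** if, for all $t$ and $s$,
$$V_t(s)-\langle\mu_t^s,r+g(n_t)\rangle\le\langle\mu_t^s,e(n_t)\rangle,\tag{4}$$
for some nonincreasing function $e\ge0$ satisfying
$$e(0)+\int_0^ue\le\varepsilon\sqrt{u+\Lambda_0}\qquad\text{for all }u\ge0.\tag{5}$$

We measure the distance between two plays by the quantity appearing in the monotonicity condition,
$$\varphi(a,b)=\tfrac12(a-b)\big(g(b)-g(a)\big)\ge0.$$

**Property 1.** *Let $(a_\tau)$ and $(b_\tau)$ start at $0$ and have increments $p_\tau,q_\tau\in[0,1]$. Then*
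$$\varphi(a_t,b_t)\le2+\sum_{\tau<t}(p_\tau-q_\tau)\big(g(b_\tau)-g(a_\tau)\big).$$

*Proof.* Convexity of $g$ gives $(b-a)g'(a)\le g(b)-g(a)$. Hence $\partial_a\varphi\le g(b)-g(a)$, and symmetrically $\partial_b\varphi\le g(a)-g(b)$. The increments are nonnegative, so along the segment from step $\tau$ to step $\tau+1$ the derivative of $\varphi$ is at most $(p_\tau-q_\tau)(g(b)-g(a))$. Evaluating this at the start of the segment costs at most $g(a_\tau)-g(a_{\tau+1})+g(b_\tau)-g(b_{\tau+1})$. These errors sum to at most $2g(0)\le2$. ∎

For two exact plays, the sums in Prop. 1 have a nonpositive total over pairs, because each policy is a best response to its own population. For approximate plays, this global argument leaves an error set by the largest counts, which says nothing about rarely visited pairs. We therefore need local bounds. Let $V^*$ be the optimal value for $r$, and define
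$$U_t=V_t-V^*,\qquad A_t(x)=V_t(s_x)-r(x)-g(n_t(x))-PV_t(x).$$
Both are nonnegative, and $U_t$ is nonincreasing in $t$.

**Property 2.** *Every $\varepsilon$-play satisfies*
$$\sum_{\tau<t}\mu_\tau(x)A_\tau(x)\le d\varepsilon\sqrt{n_t(x)+\Lambda_0},\qquad\sum_{\tau<t}\mu_\tau(s)U_\tau(s)\le4d\sqrt{n_t(s)+\Lambda_0}.$$
*In particular, $U_t(s)\le6d/\sqrt{n_t(s)}$ whenever $n_t(s)\ge\Lambda_0$.*

*Proof.* Let $f\ge0$ be nonincreasing, let $0\le w_\tau\le\mu_\tau(y)$, and put $W_t=\sum_{\tau<t}w_\tau$. Since $W_\tau\le n_\tau(y)$ and $w_\tau\le1$,
$$\sum_{\tau<t}w_\tau f(n_\tau(y))\le\sum_{\tau<t}w_\tau f(W_\tau)\le f(0)+\int_0^{W_t}f.\tag{6}$$
The product $\mu_\tau(s)\mu_\tau^s(y)$ is the probability of visiting $s$ and then $y$. It is therefore at most both $\mu_\tau(s)$ and $\mu_\tau(y)$.

If $\mu_\tau(x)>0$, then $\pi_\tau$ plays $x$ at $s_x$. The left side of (4) equals $\langle\mu_\tau^s,A_\tau\rangle$, so $A_\tau(x)\le\langle\mu_\tau^{s_x},e(n_\tau)\rangle$. Apply (6) for each $y$, with $f=e$ and $w_\tau=\mu_\tau(x)\mu^{s_x}_\tau(y)$. This gives the first bound.

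Next, (4) gives $U_\tau(s)\le\langle\mu^s_\tau,(g+e)(n_\tau)\rangle$. Apply (6) with $f=g+e$ and $w_\tau=\mu_\tau(s)\mu_\tau^s(y)$, using $g(0)+\int_0^ug\le1+2\sqrt u$. This gives the second bound. Its left side is at least $n_t(s)U_t(s)$, which proves the last claim. ∎

Now take two $\varepsilon$-plays with the same $g$, $\varepsilon$ and $\Lambda_0$, marking the second with primes. Write $D_t=n_t-n'_t$ and $z_t=\max(n_t,n'_t)$. The next result transfers accuracy from the counts above a level to the counts below it.

**Property 3.** *Fix $t$, $\Lambda\ge\Lambda_0$ and $\delta\in[\varepsilon^2,\frac12]$. Suppose that $|D_\tau(y)|\le\delta z_\tau(y)$ whenever $\tau\le t$ and $z_\tau(y)>\Lambda$. Then every $x$ with $z_t(x)\le\Lambda$ satisfies*
$$|D_t(x)|\le60d^2\delta^{1/4}\Lambda.$$

*Proof.* Let $t_y$ be the first $\tau\le t$ with $z_\tau(y)>\Lambda$, or $t$ if there is none. Then $z_{t_y}(y)\le2\Lambda$ and $t_x=t$. Put $\nu_\tau=\mu_\tau-\mu'_\tau$ and $B(y,s)=P(s|y)-\mathbf 1\{s_y=s\}$. The definition of $A$ gives
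$$g(n'_\tau(y))-g(n_\tau(y))=A_\tau(y)-A'_\tau(y)+\sum_sB(y,s)\big(U_\tau(s)-U'_\tau(s)\big).$$
Apply Prop. 1 to each pair $y$ up to time $t_y$, and sum over $y$. Coordinatewise, $\nu(A-A')\le\mu A+\mu'A'$, which Prop. 2 controls. Since $\varphi\ge0$, we obtain
$$\varphi(n_t(x),n'_t(x))\le2d+4d^2\varepsilon\sqrt\Lambda+\sum_s\sum_{\tau<t}\kappa_\tau(s)\big(U_\tau(s)-U'_\tau(s)\big),\tag{7}$$
where
$$\kappa_\tau(s)=\sum_{y:\,t_y>\tau}\nu_\tau(y)B(y,s)=-\sum_{y:\,t_y\le\tau}\nu_\tau(y)B(y,s).$$
The two expressions agree by (1).

Fix $s$. The first expression gives
$$\sum_{\tau<t}|\kappa_\tau(s)|\le4d\Lambda.\tag{8}$$
The second one controls the partial sums $S_\tau=\sum_{j<\tau}\kappa_j(s)$. If $t_y<\tau\le t$, the hypothesis applies to $y$ at both times, so $|D_\tau(y)-D_{t_y}(y)|\le2\delta z_\tau(y)\le4\delta n_\tau(y)$. Using (1) again,
$$|S_\tau|\le4\delta\sum_y|B(y,s)|\,n_\tau(y)\le8\delta\,n_\tau(s).\tag{9}$$

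Let $\sigma$ be the first $\tau\le t$ with $n_\tau(s)\ge\Lambda/\delta$, or $t$ if there is none. Dropping $s$ from $U$ and $\kappa$, we have
$$\Big|\sum_{\tau<\sigma}\kappa_\tau U_\tau\Big|\overset{(a)}{\le}|S_\sigma|U_{\sigma-1}+\sum_{\tau=1}^{\sigma-1}|S_\tau|(U_{\tau-1}-U_\tau)\overset{(b)}{\le}8\delta\sum_{\tau<\sigma}\mu_\tau(s)U_\tau\overset{(c)}{\le}46d\sqrt{\delta\Lambda}.$$
Here (a) is summation by parts with $U$ nonincreasing, (b) uses (9) and sums by parts backwards, and (c) is Prop. 2 with $n_\sigma(s)+\Lambda_0\le2\Lambda/\delta$.

For $\sigma\le\tau<t$, Prop. 2 gives $U_\tau\le6d\sqrt{\delta/\Lambda}$. By (8), these times contribute at most $24d^2\sqrt{\delta\Lambda}$.

The same argument applies to $U'$. Since $1\le\varepsilon\sqrt\Lambda\le\sqrt{\delta\Lambda}$, the right side of (7) is at most $146d^3\sqrt{\delta\Lambda}$. On $[0,\Lambda]$ we have $|g'|\ge\frac14(2\Lambda)^{-3/2}$, so the left side is at least $D_t(x)^2/(23\Lambda^{3/2})$. The claim follows. ∎

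**Theorem 1.** *Any two such $\varepsilon$-plays satisfy $|D_t(x)|\le60d^2\sqrt\varepsilon\,(t+\Lambda_0)$ for all $t$ and $x$. If moreover $\delta_*:=240d^3\varepsilon^{2/4^d}\le\frac12$, then*
$$|D_t(x)|\le2\delta_*\,n_t(x)+2\Lambda_0.$$

*Proof.* For the first bound, use Prop. 3 with $\Lambda=\max(t,\Lambda_0)$ and $\delta=\varepsilon^2$. Its hypothesis is then empty.

For the second, let $\delta_0=\varepsilon^2$ and $\delta_{k+1}=60d^2\delta_k^{1/4}$, so that $\varepsilon^2\le\delta_k\le\delta_*$ for $k\le d$. Define the rank of $x$ at time $t$ as the number of pairs $y$ with $z_t(y)\ge z_t(x)$. We show by induction on $k$, simultaneously for all $t$, that
$$z_t(x)\ge\Lambda_0\ \text{ and rank at most }k\quad\Longrightarrow\quad|D_t(x)|\le\delta_kz_t(x).$$
The case $k=0$ is empty. Let $x$ have rank at most $k+1$ at time $t$, and put $\Lambda=z_t(x)\ge\Lambda_0$. At any time $\tau\le t$, at most $k$ pairs have $z_\tau>\Lambda$, because counts are nondecreasing and $x$ is not one of them. Each of these pairs has rank at most $k$ at time $\tau$. Prop. 3 therefore applies with $\delta=\delta_k$, which completes the induction.

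Taking $k=d$ gives $|D_t(x)|\le\delta_*z_t(x)+\Lambda_0$ for every pair. We conclude with $z_t\le n_t+|D_t|$. ∎

## 4 Algorithms

We return to the rule (2), with unknown rewards and transitions. From now on, $n_t$ is the FP sequence (3), and $m_t=\sum_{\tau<t}\mu_{\pi_\tau}$ is built from the policies of the learner.

### 4.1 Undiscounted Planning

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\gamma=1$ and $\eta,\zeta\in(0,1)$. Put $\ell=\ln(3d\ln(3T)/\zeta)$ and $K=(2d/\eta)^{C4^d}$, and assume $\beta^2\ge K\ell$. On every MDP with $d$ pairs, with probability at least $1-\zeta$,*
$$|N_t(x)-n_t(x)|\le\eta\,n_t(x)+K\ell^4\qquad\text{for all }t\le T\text{ and }x\in\mathcal X.$$
*The same bound holds for $m_t$ in place of $N_t$. If $\eta\,n_t(x)$ is replaced by $\eta t$, then $K=(2d/\eta)^C$ suffices.*

*Proof.* We show that the learner and the sequence (3) are both $\varepsilon$-plays.

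**Concentration.** We use Freedman's inequality [21]. For a martingale with increments bounded by one, the probability of exceeding $\sqrt{2vb}+b$ in absolute value, at some time when the predictable variance is at most $v$, is at most $2e^{-b}$. Take a union bound over pairs, next states and dyadic ranges of the counts. With probability at least $1-\zeta$, for all $t\le T$, $x$ and $s$,
$$|\hat r-r|\lesssim\sqrt{\frac\ell{N^+}},\qquad|\hat P(s|x)-P(s|x)|\lesssim\sqrt{\frac{P(s|x)\ell}{N^+}}+\frac\ell{N^+},\qquad|N^+-m|\lesssim\sqrt{\ell m}+\ell.\tag{10}$$
We omit $t$ and $x$ when they are clear. The middle difference is at most one, so it is also $\lesssim\sqrt{\ell/N^+}$. The rest of the proof is deterministic given (10).

**Optimism.** Let $\alpha\in(0,\frac12]$, to be chosen later. Set $\lambda=C_1d^4\ell/\alpha^2$ and $g(u)=(1-\alpha)/\sqrt{u+\lambda}$, and suppose $\beta^2\ge\lambda$. Let $Q$ and $V$ be the optimal values in the true MDP for the reward $r+\beta g(m_t)$. Then $0\le V\le2d\beta/\sqrt\lambda$. For a large enough absolute constant $C_1$, (10) implies
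$$|\hat r-r+(\hat P-P)V|\le\frac{\alpha\beta}{2\sqrt{N^+}},\qquad|N^+-m|\le\frac\alpha2(m+\lambda).\tag{11}$$
The second bound gives $(1-\alpha/2)/\sqrt{N^+}\ge g(m)$. Hence the residual $w=\hat r+\beta/\sqrt{N^+}+\hat PV-Q$ satisfies
$$0\le\frac w\beta\le\frac{1+\alpha/2}{\sqrt{N^+}}-g(m).$$
With $Y=\hat V-V$, we have $\hat Q-Q=w+\hat PY$. Backward induction gives $Y\ge0$. Also $Y\le\hat V\le2d\beta$.

**Approximate best response.** We use the multiplicative recursion of [8]. By (10), $\hat P(s|x)\le(1+1/d)P(s|x)+O(d\ell/N^+)$. Write $A(x)=V(s_x)-Q(x)$. For the pair $x$ that $\pi_t$ plays at $s$,
$$Y(s)+A(x)=w(x)+\hat PY(x)\le\tilde w(x)+(1+1/d)PY(x),$$
where $\tilde w=w+\beta\min\{2d,\,O(d^3\ell/N^+)\}$. Unroll this over at most $d$ steps. Since $Y,A\ge0$ and $(1+1/d)^d\le3$,
$$V(s)-\langle\mu^s_{\pi_t},r+\beta g(m_t)\rangle=\langle\mu^s_{\pi_t},A\rangle\le3\langle\mu^s_{\pi_t},\tilde w\rangle.$$
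If $m<\lambda$, then $\tilde w/\beta\lesssim d$. If $m\ge\lambda$, then (11) gives $N^+\ge(1-\alpha)m$, so $\tilde w/\beta\lesssim\alpha/\sqrt m+\lambda/m$. Thus (4) holds, after division by $\beta$, with $e$ an absolute multiple of
$$\frac\alpha{\sqrt{u+\lambda}}+\frac{d\lambda}{u+\lambda}.$$
Set $\Lambda_0=(d\lambda/\alpha)^4$. Since $\ln(1+u/\lambda)\le4u^{1/4}$,
$$e(0)+\int_0^ue\lesssim d+\alpha\sqrt u+\alpha(\Lambda_0u)^{1/4}\lesssim\alpha\sqrt{u+\Lambda_0}.$$
The learner is therefore an $\varepsilon$-play with $\varepsilon=C_2\alpha$, for an absolute $C_2\ge1$, provided $\varepsilon\le\frac12$.

**Comparison.** The sequence (3) follows (2) with $\hat r=r$, $\hat P=P$ and $N=m=n$. It satisfies (10) trivially, so it is an $\varepsilon$-play with the same parameters. Choose $\alpha$ so that $\delta_*=\eta/4$. Thm. 1 gives $|m_t-n_t|\le\frac\eta2n_t+2\Lambda_0$, and (11) then gives $|N_t-n_t|\le\eta n_t+5\Lambda_0$. For $C$ large, $\lambda\le K\ell$ and $5\Lambda_0\le K\ell^4$.

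For the last claim, choose instead $60d^2\sqrt\varepsilon=\eta/4$ and use the first bound of Thm. 1. ∎

No constant in Thm. 2 depends on the rewards or the transitions. This is what makes the resulting inference uniformly valid.

**Corollary 1.** *Let $\gamma=1$, let $d$ be fixed, and let $\beta^2/\ln\ln T\to\infty$. The MDP may vary arbitrarily with $T$. Consider any pairs with $n_T(x)/(\ln\ln T)^4\to\infty$. For each of them, let $f_x$ be a $[0,1]$-valued function of the reward and next state, with mean $\theta_x$ and variance bounded away from zero. Let $\hat\theta_x$ and $\hat\sigma_x^2$ be its sample mean and variance. Then these pairs are stable, and for any deterministic weights $c_x$, not all zero,*
$$\frac{\sum_xc_x(\hat\theta_x-\theta_x)}{\big(\sum_xc_x^2\hat\sigma_x^2/N_T(x)\big)^{1/2}}\ \Rightarrow\ \mathcal N(0,1).$$

*Proof.* Thm. 2 with arbitrary fixed $\eta$ and $\zeta$ gives stability. By Kolmogorov's maximal inequality, the centered sums of the first $N_T(x)$ and the first $\lfloor n_T(x)\rfloor$ entries of a stack differ by $o_P(\sqrt{n_T(x)})$. The same argument for $f_x^2$ shows that $\hat\sigma_x^2$ is consistent. The stacks are independent and bounded, so Lindeberg's theorem applies to the deterministic sample sizes. ∎

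On a fixed MDP with the usual choice $\beta^2\asymp\ln T$, the corollary covers every reachable pair. Indeed, the best-response value in (3) is nonincreasing. By (6), its average over $T\ge\beta^2$ episodes is at most $4d$. Hence $\max(n_T(x),1)\ge(\beta\mu_\pi(x)/4d)^2$ for every policy $\pi$.

Thm. 2 also determines the regret, which is the inner product of $m_T$ with the suboptimality gaps. On every MDP, it equals the regret of (3) up to a factor $1\pm\eta$ and an additive $d^2K\ell^4$.

### 4.2 Discounted Planning

When $\gamma<1$, the planner weighs bonuses by a discounted occupancy measure, while the counts grow by an undiscounted one. An action can then use up the bonus of a state that it reaches late and that its competitor reaches early. Playing this action lowers the competitor's index more than its own, and small differences grow.

**Theorem 3.** *Fix any $\gamma\in(0,1)$. The following hold whenever $\beta\to\infty$ and $\beta^2=o(T)$, for MDPs that do not depend on $\beta$ or $T$ and whose episodes have at most three steps.*

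1. *There are an MDP with seven states, two pairs $x_\pm$ and constants $0<u_c<u_*$ such that $\beta^{-2}(N_T(x_+),N_T(x_-))$ converges in law to the uniform distribution on $\{(u_*,u_c),(u_c,u_*)\}$.*
2. *For every nominal level and every $\eta>0$, there are an MDP and a policy such that the Wald interval for the value of this policy has asymptotic coverage at most $\eta$.*

*Proof.* Write $L=\beta^2$, and "w.h.p." for "with probability tending to one".

**The MDP.** Choose $p,q>0$ with $p+q=\frac12$ and $\gamma q<p<q$. Choose an integer $k\ge2$ so large that
$$b:=2^{3/2}\gamma\sqrt k\,(p-\gamma q)(q-p)>1+\gamma\sqrt q+\gamma/\sqrt2.\tag{12}$$
The constants $\Delta,r_0\in(0,1]$ are fixed below. The root has three actions, $0$, $+$ and $-$, and $x_\pm$ are the last two. For $a\in\{+,-\}$, the model is as follows.

- Action $0$ pays $r_0$ and ends the episode.
- Action $a$ pays a Bernoulli$(\frac12)$ reward. Independently, it leads to $\mathsf B_a$, $\mathsf Z_a$ or $\mathsf D_a$ with probabilities $\frac12$, $p$ and $q$.
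- State $\mathsf D_a$ has one action, which pays $0$ and leads to $\mathsf Z_{-a}$.
- State $\mathsf Z_a$ has $k$ terminal actions, all paying $0$.
- State $\mathsf B_a$ has $k$ terminal actions. One pays $\Delta$ and the others pay $0$.

**The indices.** The actions at $\mathsf Z_a$ are played in turn, so after $j$ visits its value is $\beta/\sqrt{j/k+O(1)}$.

At $\mathsf B_a$, for large $\beta$, all actions are tried within $2k$ visits. After that, the largest index is nonincreasing. If it equals $\Delta+v$, an action with gap $\Delta'\in\{0,\Delta\}$ has count $L/(v+\Delta')^2+O(1)$. After $uL$ visits, the value of $\mathsf B_a$ is therefore $\Delta+v(u+O(1/L))$, where $v(u)>0$ solves
$$v^{-2}+(k-1)(v+\Delta)^{-2}=u.$$
Implicit differentiation gives
$$E(u):=-2u^{3/2}v'(u)=\frac{(1+(k-1)\omega)^{3/2}}{1+(k-1)\omega^{3/2}},\qquad\omega=\frac{v^2}{(v+\Delta)^2}.$$
The derivative of this ratio in $\omega$ has the sign of $1-\sqrt\omega>0$. Hence $E'<0$, and $E$ decreases from $\sqrt k$ to $1$ on $(0,\infty)$.

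Suppose that $+$ and $-$ have been played $uL$ and $wL$ times. On compact subsets of $(0,\infty)^2$, w.h.p., each of their indices is a smooth function of $(u,w)$ and of the empirical means of the two root stacks, up to $O(1/L)$. At the true means, the index of $+$ is
$$I(u,w)=\frac{1+\gamma\Delta}2+f(u)+\gamma\sqrt k\left(\frac p{\sqrt{pu+qw}}+\frac{\gamma q}{\sqrt{qu+pw}}\right),$$
where $f(u)=(1+\gamma\sqrt q)/\sqrt u+\frac\gamma2v(u/2)$. It is strictly decreasing in both arguments. The index of $-$ is $I(w,u)$, and the difference is
$$h(u,w)=f(u)-f(w)+\gamma\sqrt k\,(p-\gamma q)\left(\frac1{\sqrt{pu+qw}}-\frac1{\sqrt{qu+pw}}\right).$$
A Taylor expansion and Donsker's theorem give, uniformly on compact sets,
$$\hat Q(x_+)-\hat Q(x_-)=h(u,w)+L^{-1/2}\big(G_L(u,w)+o_P(1)\big).\tag{13}$$
Here $G_L$ is linear in the rescaled partial sums of the stacks, and it converges jointly with them to a continuous centered Gaussian field $G$. If $W_\pm$ are the standard Brownian limits of the reward sums, then $G(u,w)$ equals $W_+(u)/(2u)-W_-(w)/(2w)$ plus a transition term independent of $W_\pm$.

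**The sign of $h$.** Write $h(u,w)=(u-w)\chi(u,w)$, with $\chi$ smooth and symmetric. On the diagonal,
$$2u^{3/2}\chi(u,u)=b-1-\gamma\sqrt q-\frac\gamma{\sqrt2}E(u/2).$$
We have (12) and $b<\gamma\sqrt{k/2}$. So this expression has a single zero $u_c$, which is simple, and it is negative before $u_c$. By symmetry, both partial derivatives of $\chi$ are positive on some box $\mathcal B(\eta_0)$, where $\mathcal B(\eta)=[u_c-\eta,u_c+\eta]^2$.

Moreover, $\chi<0$ whenever $u$ and $w$ are both small. Indeed, $2(pu+qw)$ and $2(qu+pw)$ lie between $u$ and $w$, and $p<\frac14$. The last term of $h$ is therefore at most $\frac\gamma{\sqrt2}\frac{\sqrt k}2|u^{-1/2}-w^{-1/2}|$ in absolute value. It is dominated by $|f(u)-f(w)|$ as long as $E\ge\sqrt k/2$.

Set $u_*=u_c+\eta_0/2$ and $r_0=I(u_*,u_c)$. Rescaling $\Delta$ by a factor $\theta$ rescales $u_c$ and $\eta_0$ by $\theta^{-2}$, and $r_0-\frac12$ by $\theta$. We can thus fix $\Delta$ small enough that $r_0\le1$.

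Plays of action $0$ do not change the other two indices. We may therefore study the monotone lattice path $(u,w)$ as if action $0$ were absent, and then find where it stops.

**Step 1: the path follows the diagonal up to $u_c$.** Fix $\eta>0$. By the sign of $\chi$ near the origin and on the diagonal, for all small $\delta>0$ we have $h<0$ on the strip
$$\{\delta\le u-w\le2\delta,\ 0<w\le u_c-\eta\}.$$
For any $\delta'>0$, (13) shows that w.h.p. action $-$ is preferred on the part of the strip where $w\ge\delta'$.

Where $0\le w<\delta'$, the bonus alone gives $\hat Q(x_-)\ge\delta'^{-1/2}$. Meanwhile, w.h.p. every state reachable from $x_+$ has been visited a constant times $\delta L$ times or more. So $\hat Q(x_+)$ is bounded independently of $\delta'$, and action $-$ is preferred there too if $\delta'$ is small.

Thus w.h.p. the path crosses neither this strip nor its mirror image. As $\eta$ and $\delta$ are arbitrarily small, $|u-w|=o_P(1)$ uniformly until $u+w=2u_c$.

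**Step 2: the noise at $u_c$ selects a branch.** Let $\xi_L=G_L(u_c,u_c)$. Its limit $\xi$ is a nondegenerate centered Gaussian. By continuity of $G$, the noise term in (13) has the sign of $\xi_L$ throughout $\mathcal B(\eta)$, with probability tending to one as $L\to\infty$ and then $\eta\to0$. Suppose that this sign is positive, the other case being symmetric.

By Step 1, the path passes within $o_P(1)$ of $(u_c-\eta/2,u_c-\eta/2)$, where $\chi<0$. If $u<w$ there, then $h>0$, and $+$ is played until $u=w$. On the diagonal $h=0$, so $+$ is played again. The path therefore stays in $\{u\ge w\}$ for the rest of its time in $\mathcal B(\eta)$.

It comes within $o_P(1)$ of $(u_c,u_c)$, and $\chi$ increases along it at a rate bounded below. So $\chi$ becomes positive within $o_P(1)$ of that point. From then on $h\ge0$, and only $+$ is played in $\mathcal B(\eta)$.

Near the segment $[u_c+\eta,u_c+\eta_0]\times\{u_c\}$, the function $h$ is bounded below by a positive constant. Hence only $+$ is played until $u=u_c+\eta_0$, and $w=u_c+o_P(1)$ throughout.

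**Step 3: the path stops at $u_*$.** Fix a small $\eta>0$. While $u\le u_*-\eta$, w.h.p. the larger of the two indices exceeds $r_0$ by a positive constant. When $u,w\ge\frac14$, this follows from the monotonicity of $I$. Otherwise, one of the bonuses is at least $2$. Action $0$ has index at most $r_0+\beta/\sqrt{N^+}$, so it is played only $O(L)$ times during this phase. Since $T/L\to\infty$, the path reaches $u_*-\eta$.

At $u=u_*+\eta$, w.h.p. both indices are below $r_0$, so neither action would be played again. The final point is thus $(u_*,u_c)+o_P(1)$ if $\xi_L>0$, and $(u_c,u_*)+o_P(1)$ if $\xi_L<0$. This proves the first claim.

**Coverage.** The preceding steps show that
$$\beta\big(\hat r(x_+)-\tfrac12\big)\ \Rightarrow\ X=\frac{W_+(u_*)}{2u_*}\mathbf 1\{\xi>0\}+\frac{W_+(u_c)}{2u_c}\mathbf 1\{\xi<0\}.$$
The variable $\xi$ is positively correlated with $W_+(u_c)$ and independent of the later increments of $W_+$. Therefore
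$$\mathbb EX=\frac12\Big(\frac1{u_*}-\frac1{u_c}\Big)\mathbb E\big[W_+(u_c)\mathbf 1\{\xi>0\}\big]<0.$$

Take $M$ disjoint copies of the MDP, with $\rho_0$ uniform over their roots. Each copy receives $(1+o_P(1))T/M$ episodes and has its own stacks, so the limits $X_1,\dots,X_M$ are independent copies of $X$.

Consider the policy that plays $+$ at each root and zero-reward actions afterwards. Its value is $\frac12$. With $\hat r_i$ and $N_i$ the sample mean and count of $x_+$ in copy $i$, the Wald interval for a normal quantile $z$ is
$$\frac1M\sum_i\hat r_i\ \pm\ \frac zM\Big(\sum_i\frac{\hat r_i(1-\hat r_i)}{N_i}\Big)^{1/2}.$$
Its half-width, multiplied by $\beta$, is at most $z/(2\sqrt{Mu_c})+o_P(1)$. The limit superior of its coverage is thus at most
$$\Pr\Big(\Big|\frac1M\sum_iX_i\Big|\le\frac z{2\sqrt{Mu_c}}\Big).$$
Since $\mathbb EX\ne0$, this tends to zero as $M\to\infty$, which proves the second claim. ∎

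On the same MDPs, with $\beta^2\asymp\ln T$ and $\gamma=1$, this interval has asymptotically exact coverage by Cor. 1. The planning discount alone causes the failure.

## 5 Illustration

In a bandit, the limit found in [2] equalizes the indices $r(x)+\beta/\sqrt{n(x)}$. It is the maximizer of the concave utility $\langle r,n\rangle+2\beta\sum_x\sqrt{n(x)}$ over populations of mass $t$, that is, the Nash equilibrium of the associated MFG [6]. The following example shows that this equilibrium cannot replace the FP sequence in Thm. 2.

**The MDP.** We use a deterministic network of the shape studied by Braess [22].

- At the root, eight actions pay $0$ and lead to $s_1$. A ninth pays $1$ and leads to $s_2$.
- At $s_1$, one action pays $1$ and ends the episode. Another, the bridge, pays $0$ and leads to $s_2$.
- At $s_2$, there are eight terminal actions paying $0$.

**The equilibrium.** By strict concavity and symmetry, the maximizer puts the same mass $w\beta^2$ on both rewarding actions, and some mass $u\beta^2$ on the bridge. The optimality conditions are
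$$\frac1{\sqrt u}+\sqrt{\frac8{u+w}}=1+\frac1{\sqrt w},\qquad u+2w=\frac t{\beta^2}.$$
At $t=12\beta^2$, the solution is $u=w=4$. As $t/\beta^2\to\infty$, these equations force $w\to\infty$ and $u\to1$.

The equilibrium mass on the bridge thus falls from $4\beta^2$ to $\beta^2$. Visit counts cannot fall, so at one of these two times they differ from the equilibrium by a constant factor.

## 6 Conclusion

Reading count-based exploration as Fictitious Play shows when it supports classical inference. With undiscounted planning, monotonicity of the associated game makes the counts nearly deterministic, uniformly over episodic MDPs. With any discount below one, the counts can remain random and Wald intervals can lose almost all their coverage.

Our positive result concerns untruncated values and a fixed bonus scale. Its constant is polynomial in $d$ for visit frequencies, but doubly exponential in $d$ for the relative error of rarely visited pairs, and we do not know the optimal dependence. Variance-dependent bonuses and model-free algorithms are not covered.

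## References

[1] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

[2] K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595, 2024.

[3] W. Fan, K. Tan and Y. Wei. Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222, 2025.

[4] Y. Liu, V. Y. F. Tan and Y. Xu. Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213, 2026.

[5] S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014, 2026.

[6] M. Geist, J. Pérolat, M. Laurière, R. Elie, S. Perrin, O. Bachem, R. Munos and O. Pietquin. Concave utility reinforcement learning: the mean-field game viewpoint. arXiv:2106.03787, 2021.

[7] A. Strehl and M. Littman. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 2008.

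[8] M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

[9] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2007.

[10] A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.

[11] Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: precise regret and adaptive inference. Preprint, 2024.

[12] Y. Fan, Y. Han, J. Lv, X. Xu and Z. Zhou. Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843, 2024.

[13] S. Praharaj and K. Khamaru. On instability of minimax optimal optimism-based bandit algorithms. Preprint, 2025.

[14] K. Zhang, L. Janson and S. Murphy. Inference for batched bandits. *NeurIPS*, 2020.

[15] V. Syrgkanis and R. Zhan. Post-episodic reinforcement learning inference. Preprint, 2023.

[16] E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

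[17] L. Lee, B. Eysenbach, E. Parisotto, E. Xing, S. Levine and R. Salakhutdinov. Efficient exploration via state marginal matching. Preprint, 2019.

[18] C. Nota and P. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.

[19] A. Mielke and F. Theil. On rate-independent hysteresis models. *Nonlinear Differential Equations and Applications*, 2004.

[20] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 1979.

[21] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[22] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 1968.
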